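# Near-Equivalence of Successive Shortest Paths and All-Pairs Shortest Paths on Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that, for non-negative costs and up to ties, four classical flow algorithms produce one sequence of shortest path augmentations. On a dense network with $n$ nodes they may spend order $n^2$ time on each augmentation. We show that the sequence can be computed faster.

Let costs and capacities be non-negative integers at most $W$, and let $\tilde O$ hide powers of $\log(nW)$. Suppose that the min-plus product of two $b\times b$ matrices takes time $\tilde O(b^3/g)$, where $1\le g\le b$ and $b^{15}\le n$. We give an algorithm that breaks ties at random and, with high probability, lists the resulting $K$ augmentations in time $\tilde O((K+b^{13})\,n^2/\sqrt g)$.

It follows that, for an $n\times n$ matrix of polynomially bounded integers, optimal assignments of all sizes $1,\dots,n$ can be found in randomized time $n^3/2^{\Omega(\sqrt{\log n})}$. We also prove that this problem has a truly subcubic algorithm for integer costs if and only if the all-pairs shortest path problem does.

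## INTRODUCTION

The successive shortest path method starts from zero flow and repeatedly fills a cheapest augmenting path. Zadeh [18] showed that Big-M Simplex and Dual Simplex with their standard pivot rules, Out-of-Kilter, and Lemke's algorithm all implement this method when costs are non-negative. What separates them is the work spent on finding the next path. He identified the expensive operation as the search for the cheapest of roughly $n^2$ arcs in a cut.

This raises the question whether the sequence itself requires $n^2$ work per augmentation, whatever algorithm is used.

A minimum cost flow of one prescribed value can now be found in near-linear time [3], [11]. The sequence contains more, since it describes an optimal flow of every value. For an assignment problem it gives the cheapest assignment of each size $k$. This has been computable in time $O(n^3)$ since [8] and [14]; see also [13]. For a transportation problem it gives all optimal partial transports, in time $O(Kn^2)$ for $K$ augmentations [12]. The number $K$ can be exponential [17].

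Calling a near-linear algorithm once per breakpoint of the cost curve again costs about $n^2$ per breakpoint. This helps when the costs are small, because there are then few breakpoints. For general costs we know of no earlier $o(n^3)$ bound for the assignments of all sizes.

We reduce the sequence to min-plus matrix multiplication. A saving of a factor $g$ in small min-plus products gives a saving of about $\sqrt g$ per augmentation in a sufficiently long sequence (Theorem 2). Williams's algorithm [16] then gives the bound $n^3/2^{\Omega(\sqrt{\log n})}$ stated above (Corollary 1). Any $\tilde O(n^{3-\delta})$ algorithm for all-pairs shortest paths gives $\tilde O(n^{3-\delta/30})$, and there is a reduction in the other direction as well (Theorem 3). These results assume integer data and use randomization. They give no improvement on sparse networks.

The difficulty is that the method is sequential in two ways. Each path depends on the preceding augmentation, and each step of Dijkstra's algorithm depends on the preceding step. We deal with this as follows.

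1. Use a near-linear algorithm to enter the sequence at several flow values.
2. Run Dijkstra's algorithm from all of these flows at once.
3. At intervals, use matrix products to update all labels and to count, for every node, its short arcs into each of several node sets.
4. Between these updates, subtract the short arcs whose heads are already known. Scan a set only if the remaining count is positive.

Step 4 explains why we count arcs. A stored minimum is useless once its node has been reached, but a stored count can be corrected. Every scan therefore finds a new node.

### Node Numbers and Ties

The network has $n$ nodes and at most one arc from $i$ to $j$. Its costs $d_{ij}$ and capacities are integers between $0$ and $W$. The required $s$–$t$ flow value $v$ is a feasible integer, so $v<nW$.

A *number* is either $\infty$ or an integer of magnitude $(nW)^{O(1)}$. Arithmetic on numbers takes unit time.

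The augmentation network $\mathfrak N^f$ of a flow $f$ has an arc $(i,j)$ of cost $d_{ij}$ when $f_{ij}$ is below capacity, and an arc $(j,i)$ of cost $-d_{ij}$ when $f_{ij}>0$. Given node numbers $\pi$, the *modified cost* of an arc $(i,j)$ is its cost plus $\pi_i-\pi_j$. The node numbers are *valid* if no modified cost is negative. A flow is optimal for its value exactly when $\mathfrak N^f$ has valid node numbers.

**Definition:** A *run* is a list of paths and amounts obtained by starting at zero flow and repeatedly sending as much as possible along a cheapest simple $s$–$t$ path of $\mathfrak N^f$, stopping at value $v$.

The amounts are integers, so a run has at most $v$ augmentations.

**Observation 1:** An integral optimal flow of a given integer value, with valid integer node numbers, can be found in expected time $\tilde O(n^2)$.

This is a case of Theorem 2.1 of [11], which finds both in expected time $\tilde O(n+m)$ for $m$ arcs. It also follows from the $\tilde O(m+n^{3/2})$ flow algorithm of [3] and the near-linear negative-weight shortest path algorithm of [2].

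We may assume $-nW\le\pi_i\le0$. To arrange this, join an extra node to all others at cost zero and compute distances from it by one use of Dijkstra's algorithm.

**Observation 2** ([8], [14]): Let $\pi$ be valid for $f$, and let $\lambda_i$ be the distance from $s$ to $i$ in modified costs. After an augmentation along a shortest $s$–$t$ path, the node numbers $\pi_i+\min(\lambda_i,\lambda_t)$ are valid.

Under repeated updates $\pi_s$ stays fixed, $\pi_t-\pi_s$ equals the cost of the last path, and no node number increases by more than $\pi_t$ does. The node numbers therefore remain $O(nW)$.

To enter a run in the middle we must know which run we are entering. We use the standard isolation argument (compare [9]).

**Lemma 1:** Put $R=(nW)^6$. Replace each $d_{ij}$ by $nRd_{ij}+r_{ij}$, where the $r_{ij}$ are independent and uniform in $\{0,\dots,R-1\}$.

(a) Every run for the new costs is a run for the old costs.

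(b) With probability at least $1-n^{-3}$, each integer $x$ with $0\le x\le v$ has a unique optimal flow $f_x$ for the new costs.

(c) In that event there is only one run for the new costs. Started from $f_x$, the shortest path method completes the augmentation in progress at $x$, if there is one, and then follows this run.

**Proof:** A simple cycle of negative old cost in $\mathfrak N^f$ has new cost at most $-nR+n(R-1)<0$. Hence a flow optimal for the new costs is optimal for the old ones. A path that takes an optimal flow of value $x$ to an optimal flow of value $x+1$ is a cheapest path. This proves (a).

Fix $x$, an arc, and the costs of all other arcs. The optimal cost is a concave piecewise linear function of the cost of the chosen arc, with slopes in $\{0,\dots,W\}$. It has at most $W$ breakpoints, and two optimal flows can differ on the arc only at a breakpoint. Summing over values and arcs bounds the failure probability by $nW\cdot n^2\cdot W/R\le n^{-3}$.

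For (c), sending one unit along any cheapest path takes $f_x$ to $f_{x+1}$. The difference of these two flows determines the path. ⊠

The new costs are still numbers. Observations 1 and 2 apply to them with $W$ replaced by $(nW)^{O(1)}$.

### Min-Plus Products

The min-plus product of matrices $X$ and $Y$ has entries $\min_j(X_{ij}+Y_{jk})$. Through Theorem 2 we assume the following.

$(*)$ The integer $b$ satisfies $b^{15}\le n$, and the min-plus product of two $b\times b$ matrices of numbers can be computed in time $\tilde O(b^3/g)$, where $1\le g\le b$.

Put
$$L=\lceil\sqrt g\,\rceil,\qquad Q=b^{12}.$$
Then $L\le b$ and $QL^3\le n$. We will treat $Q$ flows at a time.

**Observation 3:** The min-plus product of a $Q\times n$ matrix and an $n\times n$ matrix takes time $\tilde O(Qn^2/g)$.

Indeed, it consists of $(Q/b)\lceil n/b\rceil^2$ products of blocks. Minimizing indices are obtained by appending the index to each entry as low-order digits.

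### Counting Short Arcs

Let $A$ be an $n\times n$ matrix of numbers. Let $p$ be a vector of finite numbers such that $A_{ij}+p_i-p_j\ge0$ for all $i,j$. Call $(i,j)$ *short for $p$* if
$$A_{ij}+p_i-p_j\le2 .$$

Chan, Vassilevska Williams and Xu [4] showed that counting the minimizing indices of a min-plus product is subcubically equivalent to computing the product. We need a variant with an explicit time bound. The proof uses their idea of separating a sparse part from additively structured parts, and the buckets of Matoušek's dominance algorithm [10].

**Lemma 2:** Suppose we are given $A$, a list of $Q$ such vectors, and, for each vector, at most $L$ disjoint sets of columns. In time $\tilde O(Qn^2/g)$ we can compute, for every vector $p$, every row $i$ and every set $J$ belonging to $p$, the number of $j\in J$ for which $(i,j)$ is short for $p$.

**Proof:** We keep a remainder matrix $A'$, initially $A$, and a list of *pieces* removed from it.

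*The remainder.* Take the vectors $b$ at a time, and divide the columns into blocks of at most $b$. With $\lceil n/b\rceil^2$ small products, compute $\min_j(A'_{ij}-p_j)$ over each block, for every row and each of the $b$ vectors. This shows which pairs (row, block) contain an entry of $A'$ that is short for $p$.

Suppose one of these vectors, say $q$, has more than $n^2/b^2$ such pairs. Scan $A'$ and replace all its entries that are short for $q$ by $\infty$. Store their positions as three pieces, according to the value $\tau\in\{0,1,2\}$ of $A_{ij}+q_i-q_j$. Then start again with the same $b$ vectors. Each restart removes more than $n^2/b^2$ entries, so there are at most $b^2$ restarts in all.

Otherwise, scan the indicated pairs and count the short entries of $A'$. This takes time $O(n^2/b)$ per vector. For each vector, record which pieces exist at this moment. Its other short entries lie in those pieces.

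There are at most $Q/b+b^2$ attempts, each of cost $\tilde O(bn^2/g)$. Their total cost is $\tilde O(Qn^2/g)$.

*The pieces.* Fix a piece, with its $q$ and $\tau$. For a vector $p$, put $y=p-q$. On this piece,
$$A_{ij}+p_i-p_j=\tau+y_i-y_j .$$
Thus an entry of the piece is short for $p$ exactly when $y_j\ge y_i+\tau-2$.

Sort each set $J$ belonging to $p$ by $y$. Cut it into consecutive buckets of $\lceil n/b^4\rceil$ columns, the last possibly smaller. Each vector has at most $b^4+L\le2b^4$ buckets.

Multiply the 0–1 matrix of the piece by the matrix whose columns are the indicator vectors of all these buckets. This ordinary product gives the number of entries of the piece in each row and bucket. Two $Q\times Q$ blocks can be multiplied in time $O(Q^{2.4})$ [6], so the product costs
$$O\big(b^4(n/Q)^2Q^{2.4}\big)=O(Qn^2/b^3).$$

For given $p$, $i$ and $J$, the columns that satisfy the inequality form a suffix of the sorted set. Add the counts of the whole buckets in that suffix, and scan the one bucket that it may contain in part. Over all rows and sets this takes time $\tilde O(nb^4+Ln^2/b^4)=\tilde O(n^2/b^3)$ per vector.

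There are at most $3b^2$ pieces, so together they cost $\tilde O(Qn^2/b)$. Finally, add to each vector's remainder counts its counts in the pieces recorded for it. ⊠

### Simultaneous Labeling

**Theorem 1:** Assume $(*)$. Consider $Q$ networks on the same $n$ nodes, with costs that are numbers. Each consists of the same *common* arcs, given by a cost matrix $M$, and at most $4n^2/L$ *private* arcs. Each comes with a source and valid node numbers. Then shortest path trees for all $Q$ networks can be found in total time $\tilde O(Qn^2/\sqrt g)$.

**Proof:** Replace each cost $d$ by $3(nd+1)$ and each node number $\pi_i$ by $3n\pi_i$. Simple paths have fewer than $n$ arcs, so a shortest path tree for the new costs is also one for the old costs. Write $\ell_{ij}$ for the new modified costs, which are at least $3$. All distances below refer to $\ell$, and $M$ and $\pi$ denote the new quantities.

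*Scales.* For a power of two $\Delta$, put
$$A_{ij}=\lceil M_{ij}/\Delta\rceil,\qquad p_i=\lfloor\pi_i/\Delta\rfloor .$$
The matrix $A$ is the same in all the networks. For a common arc,
$$\ell_{ij}/\Delta-1<A_{ij}+p_i-p_j<\ell_{ij}/\Delta+2 .$$
The middle term is an integer, so it is non-negative and Lemma 2 applies. Moreover, for common arcs,
$$\ell_{ij}<\Delta\ \Longrightarrow\ (i,j)\text{ is short}\ \Longrightarrow\ \ell_{ij}<3\Delta. \tag{1}$$

*Periods.* As in Dijkstra's algorithm, each network has permanent and temporary nodes, with labels and predecessors. At first all nodes are temporary, the source has label $0$, and the other labels are $\infty$. To *relax* an arc $(i,j)$ is to lower the label of $j$ to the label of $i$ plus $\ell_{ij}$, if that is smaller, and to update the predecessor.

Put $B=\lceil n/L\rceil$. The computation consists of periods, each with one scale $\Delta$ shared by all the networks. A period has three steps.

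1. Relax all common arcs that leave permanent nodes, in all the networks, by Observation 3. In each network let $\rho$ be the least temporary label. A network with no finite temporary label is finished.

2. In each network, divide the temporary nodes into at most $L$ sets of size at most $B$. By Lemma 2, count the short arcs from every node into every set. These sets stay fixed during the period.

3. In each unfinished network, start with $Y=\emptyset$. While the least temporary label is below $\rho+\Delta$, make a node $i$ with that label permanent and do the following.

   (a) Relax the private arcs leaving $i$.

   (b) Relax the common arcs from $i$ to $Y$, and tally the short ones by set.

   (c) For each set whose tally is less than its count from step 2, *scan* the set: relax all common arcs from $i$ into it, and add the heads of the short ones to $Y$.

   If $|Y|\ge B$ after a scan, the period is *interrupted*: this network waits for the next period. Nodes stay in $Y$ when they become permanent.

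*Permanent labels are distances.* Every finite label is the length of a path. Assume that the permanent labels so far are correct. After step 1, every arc leaving a permanent node has been relaxed. Hence $\rho$ is the distance of the nearest temporary node.

When the treatment of $i$ in step 3 is completed, every short arc from $i$ to a temporary node has been relaxed. For if a set was not scanned, its tally equaled its count, and so all short arcs from $i$ into that set end in $Y$.

Consequently, whenever a node is about to be selected, any unrelaxed arc from a permanent node to a temporary node is common, is not short, and has a tail made permanent in this period. By (1), a path from the source through such an arc has length at least $\rho+\Delta$.

Dijkstra's argument now shows that a least temporary label below $\rho+\Delta$ is a true distance. It also shows that, after an uninterrupted period, every temporary node has distance at least $\rho+\Delta$. Arcs left unrelaxed by an interruption are common arcs, and the next step 1 relaxes them.

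*The number of periods.* Let $\Delta_0=(nW)^{O(1)}$ be a power of two that exceeds all finite distances. A *sweep* consists of eight periods at each of the scales $\Delta_0,\Delta_0/2,\dots,1$, in this order. We claim that a sweep makes at least $B$ nodes permanent in each network, or else all its remaining reachable nodes.

At the start of the sweep, let $D$ be the distance of the $B$-th nearest reachable temporary node, or of the farthest one if there are fewer than $B$.

By (1), every node put in $Y$ has distance less than $\rho+4\Delta$. It was also temporary at the start of the sweep. Therefore, if $D-\rho\ge4\Delta$, then $|Y|$ stays below $B$ and the period increases $\rho$ by at least $\Delta$. No period decreases $\rho$.

It follows by induction that $D-\rho<8\Delta$ when scale $\Delta$ begins. This holds at $\Delta_0$. If it holds at $\Delta$, then four periods bring $D-\rho$ below $4\Delta$, which is the assertion for $\Delta/2$.

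At scale $1$ no arc is short, by (1) and $\ell_{ij}\ge3$. None of the last eight periods is interrupted, so they raise $\rho$ above $D$. This proves the claim.

Thus $L$ sweeps suffice, and there are $\tilde O(L)$ periods.

*Time.* Steps 1 and 2 cost $\tilde O(Qn^2/g)$ per period, and hence $\tilde O(Qn^2/\sqrt g)$ in all.

For step 3, consider one network and keep its labels in a heap. Each node becomes permanent once. Therefore (a) costs $\tilde O(n^2/L)$ in all, and (b), with the comparison of the tallies, costs $\tilde O(n(B+L))$. Every scan adds a new node to $Y$, so a period contains at most $B$ scans, each of cost $\tilde O(B)$. Over all periods the scans cost $\tilde O(LB^2)$. Each of these three bounds is $\tilde O(n^2/\sqrt g)$. ⊠

**Comment:** The shortest paths may have $n-1$ arcs and may alternate between common and private arcs. The networks may also label their nodes in unrelated orders. Only $\tilde O(L)$ rounds of matrix products are needed in any case.

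### The Sequence of Augmentations

Theorem 1 lets us make $L$ augmentations for about the price of one, provided that we have $Q$ similar flows to work on.

**Lemma 3:** Assume $(*)$. Suppose we are given $Q$ integral optimal flows, with node numbers as in Observation 1, that agree outside a set of at most $n^2/L$ arcs. Then $L$ successive shortest path augmentations can be made from each of them, stopping at value $v$, in total time $\tilde O(Qn^2)$.

**Proof:** Use $L$ rounds, with one augmentation per flow in each round. Call an arc *exceptional* if it is in the given set or has been used by one of these augmentations. There are never more than $n^2/L+QLn\le2n^2/L$ exceptional arcs.

The other arcs contribute the same arcs to all $Q$ augmentation networks. Take these as the common arcs, keeping the cheaper of any parallel pair. Each exceptional arc contributes at most two private arcs to each network.

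By Theorem 1 and Observation 2, a round takes time $\tilde O(Qn^2/\sqrt g)$. ⊠

We do not know in advance where along the interval $[0,v]$ the augmentations lie. The starting values are therefore found by bisection.

**Theorem 2:** Assume $(*)$. There is a randomized algorithm that, given a network with non-negative integer costs and capacities at most $W$, with probability at least $1-1/n$ outputs a run in time
$$\tilde O\!\left((K+b^{13})\,\frac{n^2}{\sqrt g}\right).$$
Here $K\le v$ is the number of augmentations in the run that it outputs.

**Proof:** Perturb the costs as in Lemma 1, and suppose that the flows $f_x$ are unique. Let $Z$ be the set of the $K$ flow values at which augmentations of the unique run end.

*The algorithm.* Let $2^h$ be the least power of two that is at least $v$. We process dyadic subintervals of $[0,2^h]$, truncated at $v$, one level at a time. Intervals that begin at or beyond $v$ are discarded. At first only the whole interval is open.

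For every open interval of the current level, compute the optimal flow at its left end by Observation 1. Then make $L$ augmentations from that flow, stopping at value $v$. If they reach the right end, close the interval and keep the part of the computation that lies inside it. Otherwise open its two halves at the next level.

An interval of length one is always closed, so there are $O(\log(nW))$ levels. The closed intervals cover $[0,v]$ and have disjoint interiors. By Lemma 1(c), their augmentations fit together into the run, once parts of the same augmentation are joined.

*The number of intervals.* An interval that is divided has at least $L$ points of $Z$ in its interior. Each level therefore has at most $2K/L+1$ open intervals. Their starting flows cost $\tilde O((K/L+1)n^2)$.

*The augmentations.* Divide the open intervals of a level, from left to right, into groups of $Q$. Fill the last group by repeating its last interval. In time $O(Qn^2)$, test whether the starting flows of a group agree outside at most $n^2/L$ arcs.

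If they do, apply Lemma 3. These groups and all the tests cost $\tilde O((K/L+Q)n^2)$.

If they do not, use the ordinary Dijkstra algorithm, at cost $O(QLn^2)$ for the group. Let $x$ and $x'$ be the first and last starting values of such a group. An augmentation changes fewer than $n$ arcs, so more than $n/L$ augmentations of the run overlap $(x,x')$. Hence $(x,x')$ contains at least $n/L-1\ge n/(2L)$ points of $Z$.

These ranges are disjoint for different groups of a level. So there are at most $2KL/n$ such groups, and together they cost
$$O(KQL^2n)=O(Kn^2/L),$$
since $QL^3\le n$.

Each level thus costs $\tilde O((K+QL)n^2/L)$, and $QL\le b^{13}$.

*The probability.* Restart any call to Observation 1 that exceeds twice its expected time bound. There are $O(nW)$ calls. With probability at least $1-n^{-2}$, none needs more than $O(\log(nW))$ restarts. Together with Lemma 1(b), this gives the stated probability. ⊠

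**Comment:** If the original network has only one run, the algorithm outputs that run. This is the sequence shared by the four methods in [18].

### Assignments and All-Pairs Shortest Paths

A *$k$-assignment* in an $n\times n$ cost matrix is a choice of $k$ entries in distinct rows and distinct columns. Adding a constant makes all entries non-negative without changing the optimal choices. In the usual network with $2n+2$ nodes and unit capacities, a run has $n$ augmentations, and its $k$-th flow is an optimal $k$-assignment.

Williams [16] computes the min-plus product of two $b\times b$ matrices in time $b^3/2^{\Omega(\sqrt{\log b})}$. Chan and Williams [5] obtain the same bound deterministically.

**Corollary 1:** Fix $0<\varepsilon\le1$, and let $W$ be polynomially bounded in $n$. With high probability, a run can be computed in time
$$(K+n^{\varepsilon})\,n^2/2^{\Omega(\sqrt{\log n})},$$
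where $K$ is its length. In particular, for polynomially bounded integer costs, optimal $k$-assignments for all $k=1,\dots,n$ can be found with high probability in time $n^3/2^{\Omega(\sqrt{\log n})}$.

**Proof:** Take $b=\lfloor n^{\varepsilon/15}\rfloor$ in Theorem 2. The saving absorbs the logarithmic factors. ⊠

We now show that a polynomial saving for the sequence is possible exactly when it is possible for all-pairs shortest paths. Algorithms in the next theorem may be randomized with bounded error. All data are integers of magnitude at most $W$.

**Theorem 3:** The following statements are equivalent.

(a) For some $\delta>0$, all-pairs shortest distances in a directed network without negative cycles can be computed in time $\tilde O(n^{3-\delta})$.

(b) For some $\delta>0$, a run of any network with non-negative costs can be computed in time $\tilde O((K+n)\,n^{2-\delta})$, where $K$ is its length.

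(c) For some $\delta>0$, the costs of the optimal $k$-assignments of an $n\times n$ matrix, for all $k$, can be computed in time $\tilde O(n^{3-\delta})$.

If (a) holds with $\delta\le1$, then (b) and (c) hold with $\delta/30$.

**Proof:** Assume (a). A min-plus product is a distance computation in a network with three layers. Apply Theorem 2 with $b=\lfloor n^{1/15}\rfloor$ and $g=b^\delta$. The algorithm uses $(nW)^{O(1)}$ products, so errors can be suppressed by taking the majority of $O(\log(nW))$ repetitions. This gives (b). Statement (c) is a case of (b) with $K=n$.

Now assume (c). Vassilevska Williams and Williams [15] proved that (a) holds if a triangle of negative weight can be detected in time $\tilde O(n^{3-\delta})$ for some $\delta>0$. Give loops and absent arcs a large weight, and add a constant to all weights. It then suffices, for given weights $0\le w_{ij}\le W$, to compute
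$$t_i=\min_{j,l}\,(w_{ij}+w_{jl}+w_{li}),\qquad i=1,\dots,n .$$
The construction follows the pattern of the lower bounds for dynamic matching in [1] and [7]. Surcharges take the place of updates.

Form a $4n\times4n$ matrix with rows $x_i,y_i,z_i,e_i$ and columns $x'_i,y'_i,z'_i,e'_i$. Put $H=3W+1$, and define base costs as follows.

| Entries | Base cost |
|---|---|
| $(x_i,y'_j),\ (y_i,z'_j),\ (z_i,x'_j)$ | $w_{ij}$ |
| $(y_i,y'_i),\ (z_i,z'_i),\ (x_i,e'_i),\ (e_i,x'_i)$ | $0$ |
| all others | $H$ |

Give $x_i$ and $x'_i$ the surcharge $(2i-1)H$, and give $e_i$ and $e'_i$ the surcharge $2iH$. Other rows and columns have none. The cost of an entry is its base cost plus the surcharges of its row and column.

Let $k=2n+2i-1$. The $k$ rows of least surcharge are all the $y$'s and $z$'s, together with $x_1,\dots,x_i$ and $e_1,\dots,e_{i-1}$. The same holds for the columns. These rows and columns have total surcharge $2i(2i-1)H$, and any other choice has at least $H$ more.

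Consider an assignment on these rows and columns that avoids the base cost $H$. For $j<i$, row $e_j$ must take $x'_j$, and column $e'_j$ must be taken by $x_j$. Row $x_i$ takes some $y'_j$. The other $y'$-columns must then be taken by their own rows, and $y_j$ takes some $z'_l$. The other $z'$-columns must be taken by their own rows, and $z_l$ takes $x'_i$.

Every pair $j,l$ gives such an assignment, with base cost $w_{ij}+w_{jl}+w_{li}<H$. The optimal $k$-assignment therefore costs
$$2i(2i-1)H+t_i .$$
One use of (c) gives all the $t_i$. ⊠

**Remark:** If $W$ is polynomial in $n$, the small products have entries polynomial in $b$. A truly subcubic algorithm that handles only polynomially bounded integer weights is thus enough to give (b) and (c) for polynomially bounded data.

### Limitations

The algorithm uses fast matrix multiplication and is not proposed for practical use. We have not tried to optimize the factor $1/30$.

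The saving is measured against $n^2$ per augmentation, so Dijkstra's algorithm remains faster on sparse networks. Integer data are used both for the starting flows and for the scales in Theorem 1.

When there are ties, $K$ is the length of the run selected by the random perturbation. This may exceed the number of distinct path costs. We do not know whether Theorem 2 has an analogue that computes the cost curve with $K$ replaced by that smaller number.
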